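# Congruent Cells in Random Variate Generation: Improving the Grid Method in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

The grid method draws a uniform point from a convex set in the plane with a directory of $n$ equal rectangles. Of these, $O(\sqrt n)$ call for an acceptance test, and the expected number of iterations is $1+O(1/\sqrt n)$. We keep the cells congruent, but let them rotate, and let the tested cells overlap others. With thin triangles, $O(n^{1/3})$ tested cells suffice for every convex set. No convex cell gives a smaller order when the boundary contains an arc of a parabola. A second arrangement of congruent triangles needs $1+O(1/n)$ expected iterations, for convex sets and for Lipschitz densities on $[0,1]$ bounded away from zero. This is optimal in the worst case over such densities. Congruent rectangles, however thin and however placed, need order $\sqrt n$ tested cells for every convex set without a centre of symmetry.

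Wir untersuchen die ebene Gittermethode mit $n$ kongruenten, frei drehbaren Zellen, wobei Zellen mit Annahmetest andere überlappen dürfen. Bei schmalen Dreiecken genügen für jede konvexe Menge $O(n^{1/3})$ Zellen mit Test, und dies ist im schlechtesten Fall optimal. Eine zweite Anordnung benötigt im Mittel $1+O(1/n)$ Iterationen. Bei Rechtecken sind für konvexe Mengen ohne Symmetriezentrum größenordnungsmäßig $\sqrt n$ Zellen mit Test unvermeidbar.

## 1. Introduction

A table of equal cells is a convenient basis for a generator. One random integer selects a cell, and a table entry need only say where that cell lies. Devroye (1986) analysed this method for rectangular grids. He showed that for a convex set in the plane, at most $8N$ cells of an $N\times N$ grid are bad, that is, require an acceptance test. With $n$ stored cells, the expected number of tests is thus $O(n^{-1/2})$ and the expected number of iterations is $1+O(n^{-1/2})$. He found the same rates for bounded monotone densities on $[0,1]$.

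Equal tiles were used again by Fulger and Germano (2009). Other fast generators give up the equality of the cells. The ziggurat of Marsaglia and Tsang (2000) has rectangles of different shapes, and the method of Leydold (2000) has triangles of different shapes and areas. In geometry, Nandakumar (2010) asked how little must be left over when $n$ congruent pieces are cut from a region. For congruent convex cells and a general convex set, we know of no earlier rate better than that of the grid.

We treat three problems, all in the plane.

1. **The number of bad cells.** Congruent triangles reduce it to $O(n^{1/3})$ for every convex set, and to $O(1)$ for polygons (Theorem 1). In the worst case, no convex cell improves the exponent $1/3$ (Theorem 2).
2. **The number of iterations.** Another arrangement of congruent triangles gives $1+O(1/n)$ for a class of sets that includes all convex sets (Theorem 3). In the worst case over this class, even unequal convex cells do no better (Theorem 4).
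3. **Rectangles.** For a convex set without a centre of symmetry, congruent rectangles cannot improve the order $\sqrt n$ of the number of bad cells (Theorem 5).

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $A$ | compact set in $R^2$, the closure of its interior |
| $n$ | number of cells in the directory |
| $k,\ l$ | numbers of good and bad cells |
| $a$ | area of one cell |
| $s$ | leg of a triangular cell, or long side of a rectangular cell |
| $\varepsilon$ | apex angle of a triangular cell |
| $c,\ C$ | positive constants, which may change from line to line |

Convex sets are compact and have interior points. A packing is a family of subsets with disjoint interiors.

## 2. Directories of Congruent Cells

A *directory* for $A$ consists of congruent convex cells $K_1,\dots,K_n$ and a partition of $A$, up to null sets, into measurable sets $A_i\subseteq K_i$. A cell is *good* if $A_i=K_i$, and *bad* otherwise. The $k$ good cells are listed first.

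To obtain a directory, it suffices to pack some cells in $A$ and cover the remainder by further cells. We then take for $A_i$ the part of $A\cap K_i$ that lies in no earlier cell. Conversely, the good cells of any directory form a packing in $A$, and all the cells together cover $A$. The grid is a special case.

```
REPEAT
    Draw an index Z from {1,...,n}, all values being equally likely.
    Draw a uniform point in the prototype cell, and let X be its
    image under the rigid motion stored for cell Z.
UNTIL Z <= k, or else X lies in A_Z
RETURN X
```

An iteration halts with $X$ in a given set $B\subseteq A$ with probability $\operatorname{area}(B)/(na)$. Hence $X$ is uniform in $A$, and

$$E(\text{iterations})=\frac{na}{\operatorname{area}(A)},\qquad E(\text{tests})=\frac{la}{\operatorname{area}(A)}.$$

Since $ka\le \operatorname{area}(A)\le na$, the expected number of tests lies between $l/n$ and $l/k$. We study these two counts only. A single test may cost more than it does on a grid, because it must also resolve overlaps.

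Our prototype is the isosceles triangle with legs $s$ and apex angle $\varepsilon\le1$. It contains an $s/4$ by $\varepsilon s/4$ rectangle, so any $u$ by $v$ rectangle can be covered by

$$\left\lceil \frac{4u}{s}\right\rceil\left\lceil \frac{4v}{\varepsilon s}\right\rceil \tag{1}$$

cells. Also, the similar triangle with legs $js$, where $j$ is an integer, is tiled by $j^2$ cells.

## 3. The Number of Bad Cells

Erdős and Graham (1975) observed that a rigid stack of squares can be made to fit a gap by tilting it. This device is still at work in the square packings of Bui (2025) and McClenagan (2026), and we borrow it. Thin triangles have an extra advantage: the tilt can change from one cell to the next without opening a wedge between them.

**Lemma 1:**

*Let $OQR$ be a triangle with angle $\gamma$ at $O$, angle at least $\pi/2$ at $Q$, and $|QR|=L$. Let $0<\varepsilon\le\gamma$. Isosceles triangles with legs $L$ and apex angle $\varepsilon$ can be packed in $OQR$ so that every uncovered point is within $2\varepsilon L/\sin\gamma$ of $OQ\cup OR$.*

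**Proof of Lemma 1:**

Put $O$ at the origin, $R$ on the positive $x$-axis and $Q$ above that axis. Write $y(\cdot)$ for height. The angle $\beta_0$ at $R$ is at most $\pi/2-\gamma$.

We move a rod with one end $q$ on $OQ$ and the other at $p=q+L(\cos\beta,-\sin\beta)$, maintaining

$$0\le\beta\le\beta_0,\qquad 0\le y(p)\le 2\varepsilon L/\sin\gamma.$$

The *free region* is the convex region between the broken line $Oqp$ and the $x$-axis. At first the rod is $QR$, and the whole triangle is free. There are two moves.

(a) If $y(q)\ge L\sin(\beta+\varepsilon)$, turn the rod about $q$ to the angle $\beta+\varepsilon$, and call its new end $p'$. We have $\beta+\varepsilon\le\pi/2$ and $y(q)\le L\sin\beta_0$, so the new angle is at most $\beta_0$. Also $0\le y(p')\le y(p)$. The old free region consists of the new one, the triangle $qpp'$, and the region under the segment $p'p$. We pack the triangle and discard the region under $p'p$.

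(b) If (a) is impossible, then $y(p)<\varepsilon L$. If moreover $\beta\ge\varepsilon$, draw the line through $p$ that descends at angle $\beta-\varepsilon$. It meets $Oq$ in a point $q'$. The triangle $pqq'$ has angle $\pi-\gamma-\beta\ge\pi/2$ at $q$. Therefore

$$L\le|pq'|\le L+|qq'|,\qquad |qq'|=\frac{L\sin\varepsilon}{\sin(\gamma+\beta-\varepsilon)}\le\frac{\varepsilon L}{\sin\gamma}.$$

Pack in $pqq'$ the isosceles triangle with apex $p$ and leg $pq$. The rest of $pqq'$ is within $|qq'|$ of $q'$, and we discard it. The new rod is the part $q'p'$ of $q'p$ of length $L$. It satisfies $0\le y(p')\le y(p)+|qq'|\le2\varepsilon L/\sin\gamma$. We also discard the region under $p'p$, and what remains is the new free region.

Each move packs a triangle, so the process stops. At that time $\beta<\varepsilon$ and $y(q)<L\sin(\beta+\varepsilon)\le2\varepsilon L$. Thus the last free region and all discarded pieces are within the stated distance of $OQ\cup OR$. ∎

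**Lemma 2:**

*For each $\alpha>0$ there is an $M\ge1$ with the following property. If a triangle has all angles at least $\alpha$ and diameter $\Delta\ge Ms$, and if $\varepsilon\le1/M$, then it has a directory with at most $M(\Delta/s)^2$ bad cells.*

**Proof of Lemma 2:**

Join the incentre $I$ to the vertices, and let $BIB'$ be one of the three parts. Its angle at $I$ is at least $\pi/2+\alpha/2$. Its angles at $B$ and $B'$ lie in $[\alpha/2,\pi/2-\alpha]$.

Let $E$ be the point of $BB'$ with $\angle BIE=t$, where $0<t\le\alpha/4$. If $\rho$ is the inradius, then

$$|IE|=\frac{\rho}{\sin(\angle IBB'+t)}.$$

As $t$ varies, this runs through an interval of length at least $\rho(\alpha/4)\sin(3\alpha/4)\ge c\Delta$, where $c$ depends only on $\alpha$. For $M$ large, we can therefore make $|IE|$ an integer multiple of $s$.

The triangle $BEI$ is obtuse at $E$, and $B'IE$ is obtuse at $I$. Apply Lemma 1 to both, with $L=|IE|$ and $\gamma\ge\alpha/2$, and tile each packed triangle by cells. When all three parts have been treated, the uncovered points lie in twelve rectangles of size $C\Delta$ by $C\varepsilon\Delta$. Now use (1). ∎

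**Theorem 1:**

*Let $A$ be a convex set. For all large $n$, it has a directory of $n$ congruent isosceles triangles with $l\le Cn^{1/3}$, so that the expected number of tests is $O(n^{-2/3})$. If $A$ is a polygon, one can have $l\le C$. The constants depend only on $A$.*

**Proof of Theorem 1:**

For a polygon, fix a triangulation and a sufficiently small $s$, and let $\varepsilon$ vary. Lemma 2 gives a directory with $l\le C$ for every small cell area $a$.

In general, call a *cap* a congruent copy of a set $\{0\le x\le b,\ 0\le y\le f(x)\}$, where $f$ is concave, Lipschitz, positive on $(0,b)$ and zero at both ends. Choose a support point of $A$ for each of eight equally spaced normals. The parts of $A$ outside the convex hull of these points are caps. The hull can be triangulated, and a triangle is a cap over its longest side. It is thus enough to treat one cap, for all small $s$ and $\varepsilon$.

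By concavity, $f(x)\ge c_0\min(x,b-x)$ for some $c_0>0$. Put $x_i=i\delta$, where $\delta=b/N\ge s$. Let $g$ be the piecewise linear interpolant of $f$ at these points, and let $\eta\le s$ be the height of a cell. For $1\le i\le N-2$, let $y_i$ be the largest multiple of $\eta$ such that

$$y_i\le\min(f(x_i),f(x_{i+1}))-c_0\delta .$$

Let $G$ be the union of the rectangles $[x_i,x_{i+1}]\times[0,y_i]$. The cap now has three parts.

*The part under $g$ and outside $G$.* This consists of two right triangles and $N-2$ trapezoids. All have width $\delta$ and vertical sides of length between $c_0\delta$ and $C\delta$. Cut each trapezoid along a diagonal. The resulting triangles have diameters between $\delta$ and $C\delta$ and areas at least $c_0\delta^2/2$. Their angles are therefore at least some $\alpha>0$ that depends only on the cap. Take $M$ from Lemma 2, and choose $N$ so that $Ms\le\delta\le2Ms$. This part then needs $O(N)$ bad cells.

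*The set $G$.* Cut the plane into horizontal bands at the multiples of $\eta$, and tile each band by cells pointing alternately up and down. Keep the cells contained in $G$. Uncovered points of $G$ are within $\varepsilon s$ of the vertical part of $\partial G$. That part consists of at most $N$ segments, each of length at most $C\delta$. By (1), $O(N)$ bad cells suffice.

*The part between $g$ and $f$.* Put $t_i=f'(x_i+)-f'(x_{i+1}-)$, so that $\sum t_i\le C$. Over $[x_i,x_{i+1}]$, this part fits in a $C\delta$ by $\delta t_i$ rectangle. By (1), it is covered there by $O(1+t_i/\varepsilon)$ cells.

In total, $l\le C(1/s+1/\varepsilon)$. Take $\varepsilon=s$. Then $a\sim s^3/2$, and $l\le Ca^{-1/3}$ for every small $a$.

Finally, write $B(a)$ for the bound on $l$ in either case, and choose $a$ so that $\operatorname{area}(A)/a+B(a)=n$. Our directory has at most $n$ cells, and at least $n-2B(a)$ of them are good. Bring its size up to $n$ by adding cells with empty $A_i$. Since $1/a\le n/\operatorname{area}(A)$, the theorem follows. ∎

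A disc is tiled by congruent sectors, so curvature alone does not force bad cells. The disc is, however, exceptional among the ellipses. The next argument uses affine arc length, a familiar tool in the study of convex lattice polygons (Bárány, 1995).

**Theorem 2:**

*Let $A$ be convex, and let $\partial A$ contain an arc $\Gamma$ of a parabola or of an ellipse other than a circle. Put $\lambda=\int_\Gamma\kappa^{1/3}$, where $\kappa$ is curvature and the integral is with respect to arc length. Every directory of congruent convex cells for $A$ satisfies*

$$l\ge\frac{\lambda}{(8\pi^2a)^{1/3}}-4 .$$

*In particular, $l\ge cn^{1/3}$ for all large $n$, where $c$ depends only on $A$.*

**Proof of Theorem 2:**

The boundary of a convex set $B$ has a curvature almost everywhere, and the affine isoperimetric inequality states that

$$\int_{\partial B}\kappa^{1/3}\le(8\pi^2\operatorname{area}(B))^{1/3}$$

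(Schneider, 2014, Section 10.5). Two convex curves have equal curvatures almost everywhere on their intersection, as one sees by comparing second order expansions at a non-isolated common point. Put $\omega=(8\pi^2a)^{1/3}$.

For any cell, $\Gamma\cap K_i$ lies on the boundary of $A\cap K_i$. Each bad cell thus accounts for at most $\omega$ of the integral $\lambda$.

Write the good cells as $g_iK$, where $K$ is the prototype and the isometries $g_i$ are distinct. Let $E$ be the conic containing $\Gamma$. Since $g_iK\subseteq A$, the set $S_i=g_i^{-1}(\Gamma\cap K_i)$ lies in $\partial K\cap g_i^{-1}E$. The conic $E$ has at most four symmetries, so each conic $g_i^{-1}E$ occurs for at most four indices. Distinct conics have finitely many common points. Hence almost every point of $\partial K$ lies in at most four of the $S_i$, and the good cells together account for at most $4\omega$.

We conclude that $\lambda\le(l+4)\omega$. The last statement follows from $(n-l)a\le\operatorname{area}(A)$. ∎

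## 4. The Number of Iterations

Theorem 1 gives $1+O(n^{-2/3})$ expected iterations. We can do better by letting long cells meet the boundary end on.

For $\Lambda\ge1$, a *$\Lambda$-star* is a set given in polar coordinates about some centre by a radial function $r(\theta)$ that is $\Lambda$-Lipschitz and takes values in $[1/\Lambda,\Lambda]$. A compact set that is star-shaped about every point of a disc is a $\Lambda$-star, with $\Lambda$ depending only on its diameter and the radius of the disc. In particular, every convex set is a $\Lambda$-star for some $\Lambda$.

Next, let $f$ be a Lipschitz density on $[0,1]$ with $f\ge m>0$. A sufficiently narrow vertical slab of the region under $f$ is star-shaped about each of its points below height $m/2$. The region is therefore a finite union of stars, with parameters that depend only on $m$ and the Lipschitz constant.

**Theorem 3:**

*Let $A$ be a union of at most $\Lambda$ non-overlapping $\Lambda$-stars. There is a $C$, depending only on $\Lambda$, such that for all $n\ge C$ the set $A$ has a directory of $n$ congruent isosceles triangles with*

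$$E(\text{iterations})\le1+C/n .$$

*One can also pack $n$ congruent isosceles triangles in $A$ so that at most a fraction $C/n$ of its area is uncovered.*

**Proof of Theorem 3:**

All parameters below depend only on $\Lambda$, so the same cell will serve for every star. Consider one star, centred at the origin. We join its boundary to an inner polygon by a zigzag of bars of equal length.

*The zigzag.* Put $\rho=1/(2\Lambda)$, and fix $\tau>0$ so small that

$$(1-3\tau)\rho-2\Lambda\sqrt{6\tau}>\rho/2. \tag{2}$$

Inscribe a polygon in the curve with radial function $r-(1-\tau/2)\rho$, with vertices at sufficiently many equally spaced angles. Its radial function $r_1$ is then $2\Lambda$-Lipschitz, and $(1-\tau)\rho\le r-r_1\le\rho$. The triangles that join the origin to its sides have angles and diameters bounded below.

Let $L$ be small, and choose an integer $J$ with $(1+\tau)\rho\le2JL\le(1+2\tau)\rho$. Define functions of $\theta$ by

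$$b=\frac{r-r_1}{2J},\qquad h=\sqrt{L^2-b^2}.$$

Then $1-3\tau\le b/L\le1/(1+\tau)$ and $|b'|\le CL$. Consequently $h\le L\sqrt{6\tau}$ and $|h'|\le CL$, with $C$ independent of $L$.

Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. For $0\le i\le2J$, define the closed Lipschitz curve

$$P_i(\theta)=(r_1+ib)\,e+h_i\,e^\perp,$$

where $h_i=h$ for odd $i$ and $h_i=0$ for even $i$. Thus $P_0$ bounds the polygon and $P_{2J}$ bounds the star. The bar $P_{i+1}-P_i=be\pm he^\perp$ has length $L$. Almost everywhere,

$$P_j'=(r_1'+jb'-h_j)\,e+(r_1+jb+h_j')\,e^\perp .$$

The function $r_1+jb$ is a convex combination of $r_1$ and $r$, so it is at least $\rho$ and is $2\Lambda$-Lipschitz. For $j=i$ and $j=i+1$, we obtain

$$\frac1L\det(P_{i+1}-P_i,\ P_j')\ge(1-3\tau)(\rho-CL)-\sqrt{6\tau}\,(2\Lambda+L)\ge\frac\rho2, \tag{3}$$

by (2), if $L$ is small enough. Fix such an $L$, also small enough for Lemma 2 to apply to the triangles of the polygon whenever $s\le2L$. From now on, constants may depend on $L$.

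*The sectors.* Fix $i$, and consider the chord $v=P_{i+1}(\theta)-P_i(\varphi)$. It differs from the bars at $\theta$ and at $\varphi$ by $O(|\theta-\varphi|)$. The derivatives of its argument with respect to $\theta$ and $\varphi$ are

$$\frac{\det(v,P_{i+1}'(\theta))}{|v|^2}\qquad\text{and}\qquad-\frac{\det(v,P_i'(\varphi))}{|v|^2}.$$

By (3), there is a $c>0$ such that the first is at least $c$ and the second at most $-c$, almost everywhere, as long as $|\theta-\varphi|$ is sufficiently small.

Let $\varepsilon$ be small, and start from $\theta=\varphi=0$. In each step, increase the smaller parameter (either one, in case of a tie) until the chord has turned through $\varepsilon$ or that parameter has reached $2\pi$. Stop when both equal $2\pi$. A step increases its parameter by at most $\varepsilon/c$. By induction, $|\theta-\varphi|\le\varepsilon/c$ throughout, and so the chord always has length between $L-C\varepsilon$ and $L+C\varepsilon$.

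In each step the chord turns monotonically about one end. It sweeps out a sector whose radii lie in the range just given. The angle of the sector is $\varepsilon$, apart from at most two steps for each $i$, in which it is smaller.

Orient the boundary of each sector counterclockwise. It runs outward along the old chord and inward along the new one. Its curved part runs forward along $P_{i+1}$ or backward along $P_i$. When we add the boundaries for all steps and all $i$, everything cancels except $P_{2J}-P_0$. Taking winding numbers, we see that the indicators of the sectors add up, almost everywhere, to the indicator of the star minus the polygon. The sectors therefore partition this layer.

*The cells.* Take $s=L+C'\varepsilon$, with $C'$ so large that each sector fits in a cell with the same apex. Use the sector as the set $A_i$ of that cell. A sector of angle $\varepsilon$ has area at least $(1-C\varepsilon)a$, and $\varepsilon/a$ is bounded. Hence the layer uses at most $\operatorname{area}(\text{layer})/a+C$ cells. By Lemma 2, the polygon uses at most $\operatorname{area}(\text{polygon})/a+C$ cells.

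For every small $a$, we thus have a directory for $A$ with at most $\operatorname{area}(A)/a+C$ cells. Take $a=\operatorname{area}(A)/(n-C)$, and add cells with empty $A_i$ if necessary. The expected number of iterations is $n/(n-C)$.

For the packing, take $s=L-C\varepsilon$ instead. Each sector of angle $\varepsilon$ then contains a cell, and every sector has area at most $(1+C'\varepsilon)a$. Together with the good cells of the polygons, this gives at least $\operatorname{area}(A)/a-C$ non-overlapping cells in $A$. Take $a=\operatorname{area}(A)/(n+C)$. ∎

In this directory a fixed fraction of the cells is bad. Their tests are nearly always settled by a squeeze, since a point within $L-C\varepsilon$ of the apex belongs to the sector.

The next bound shows that, for the class of Theorem 3, congruence costs only a constant factor in the worst-case excess area.

**Theorem 4:**

*For every $n$ there is a nonincreasing $2$-Lipschitz density $f\ge1/4$ on $[0,1]$ with the following property. Any $n$ convex sets, congruent or not, that cover the region under $f$ have total area at least $1+1/(128n)$.*

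**Proof of Theorem 4:**

Divide $[0,1]$ into $8n$ equal intervals, called teeth and gaps alternately. Let $g$ vanish on the gaps and be a tent with slopes $\pm1$ on each tooth. Each tent has area $1/(256n^2)$. Put $f(x)=c_0-x+g(x)$, where $c_0=3/2-1/(64n)$. This is a density of the required kind.

For one of the covering sets, let $\psi(x)$ be the length of its vertical section above the line $y=c_0-x$. By convexity, $\psi$ is unimodal. Choose a mode. Call a tooth *exceptional* if it, or a gap next to it, contains that mode. With half-open intervals, at most two teeth are exceptional.

For any other tooth, the integral of $\psi$ over the tooth is at most its integral over the next gap in the direction of the mode. Different teeth use different gaps.

At least $2n$ teeth are exceptional for none of the $n$ sets, and their tents must be covered. The integrals of the functions $\psi$ over the gaps therefore sum to at least $2n/(256n^2)$. All of this area lies outside the region under $f$. ∎

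## 5. Rectangular Cells

One may ask whether rotating the rectangles of the grid would have been enough for Theorem 1. Roth and Vaughan (1978) showed that a change of direction between unit squares forces waste. But two families of thin rectangles can meet at any angle along a seam whose width is comparable to the short side. A bound that holds for all aspect ratios needs another argument.

We use a quantitative form of the translation invariants of Hadwiger and Glur (1951). The idea of counting parallel edges modulo a side length comes from the tiling groups of Conway and Lagarias (1990) and Kenyon (1996).

Let $\Phi:R^2\to R$ be $1$-Lipschitz, with $\Phi(tv)=t\Phi(v)$ for all real $t$. For an oriented curve $\Gamma$, let $\Phi(\Gamma)$ be the integral of $\Phi$ of the unit tangent with respect to arc length. Boundaries are oriented positively, and $|\cdot|$ denotes length. Since $\Phi$ is odd, $\Phi(\partial B)$ is additive under dissection of $B$ and vanishes for rectangles. For a convex set $A$, put

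$$\sigma=\sup_\Phi\Phi(\partial A),\qquad P=|\partial A|.$$

Clearly $\sigma\le P$. If $\sigma=0$, the distribution of the unit tangent along $\partial A$ is even. By Minkowski's uniqueness theorem, $A$ is then a translate of $-A$. So $\sigma>0$ whenever $A$ has no centre of symmetry.

**Theorem 5:**

*Let $A$ be a convex set without a centre of symmetry. Every directory of congruent rectangles for $A$, whatever their shape, positions and directions, satisfies*

$$l\ge\frac{\sigma^2}{1600\,P\sqrt a}.$$

*In particular, $l\ge c\sqrt n$, where $c>0$ depends only on $A$.*

Two simple estimates will be needed. The function $\Phi(x,0)$ is linear, and $|\Phi(x,y)-\Phi(x,0)|\le|y|$. So for a curve with both ends on the $x$-axis,

$$|\Phi(\Gamma)-\Phi(\text{chord of }\Gamma)|\le\text{the total variation of $y$ along }\Gamma. \tag{4}$$

For a convex polygon $B$, take the axis along a diameter, and let $b$ be the vertical extent. Then $\operatorname{area}(B)\ge b^2/2$, and (4) gives

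$$|\Phi(\partial B)|\le2b\le\sqrt{8\operatorname{area}(B)}. \tag{5}$$

**Lemma 3:**

*Let $Q$ be a convex polygon with at most $q$ sides. Let $U$ be the union of a finite packing of rectangles in the interior of $Q$, each having a side of length $s$. Put $m=q+|\partial U|/s$. Then*

$$\Phi(\partial Q)^2\le64\,m\operatorname{area}(Q\setminus U).$$

**Proof of Lemma 3:**

We cut $Q\setminus U$ into pieces and reassemble them, by translations, into at most $8m$ convex polygons. This preserves the area. It also preserves the total value of $\Phi$, which is $\Phi(\partial Q)$. The lemma then follows from (5) and the Cauchy–Schwarz inequality.

*Step 1: a plane graph.* Triangulate $Q\setminus U$ edge to edge, so that each boundary edge lies within one side of $Q$ or of a rectangle. Put a node in each triangle, and join nodes across common edges. For each side of $Q$, put a node outside $Q$ that is responsible for this side.

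In each rectangle, choose two opposite sides of length $s$, and put three nodes. Each chosen side has its own node, inside the triangle that this side forms with the centre. A node at the centre is responsible for both remaining sides.

Join each triangle to the nodes responsible for its boundary edges. Call these edges of the graph *spokes*. Label each spoke by the vector of the triangle edge that it crosses, oriented counterclockwise around the triangle. Whenever two rectangle sides share a segment, link the two nodes responsible for them. All of this can be drawn without crossings.

Contract the links and delete the resulting loops. The nodes other than triangle nodes are now called *hubs*. The spokes at a hub carry parallel vectors.

Consider a hub formed from rectangle nodes. The oriented sides belonging to any one of these nodes add up to zero or to a vector of length $s$. Shared segments cancel, and the unshared segments are the labels of the spokes, reversed. So the length of the sum of the labels is an integer multiple of $s$. If the sum is nonzero, the hub accounts for length at least $s$ of $\partial U$. Counting also the sides of $Q$, at most $m$ hubs have a nonzero sum.

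*Step 2: cancellation.* If a hub has spokes that point in opposite directions, then two such spokes are consecutive in its cyclic order. Let their labels be $v$ and $v'$, with $|v|\le|v'|$.

If $|v|<|v'|$, split the triangle of $v'$ by a segment from the opposite vertex. Its node becomes two adjacent nodes, and its spoke becomes two consecutive spokes. Choose the cut so that the spoke next to $v$ has label $-v$.

Now detach the spokes labelled $v$ and $-v$ from the hub, and splice them into one edge between their triangles. The graph stays plane, the sum at each hub is unchanged, and the number of spokes decreases.

Repeat until the spokes at each hub all point the same way. Delete the hubs with no spokes. At most $m$ hubs remain.

Glue the triangles by translations, as prescribed by the edges between triangle nodes. The result is a compact flat surface $S$ with polygonal boundary. It may be disconnected and may have cone points.

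*Step 3: counting angles.* Treat each component of the graph as a plane graph on its own. Suppose that it has $T$ triangle nodes, $p$ spokes and $m'$ hubs. It then has $(3T+p)/2$ edges, and by Euler's formula it has $2-m'+(T+p)/2$ faces.

Give each corner at a triangle node the angle of the corresponding corner of the triangle. Give each corner at a hub the angle $\pi$. Let $\theta_F$ be the sum of the angles around a face $F$. Since all angles together add up to $\pi(T+p)$,

$$\sum_F(\theta_F-2\pi)=2\pi(m'-2). \tag{6}$$

Each $\theta_F$ is a positive multiple of $2\pi$. To see this, walk around $F$, and follow the ray from the current triangle vertex along the triangle edge being crossed. At a triangle corner, the ray turns through the angle of that corner, always in the same sense. Across a glued edge it keeps its direction. At a hub it is reversed, because we pass between the head of one vector and the tail of another that points the same way. At the end, the ray has its initial direction.

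A face without hub corners corresponds to an interior vertex of $S$ with angle $\theta_F$. A face with $j\ge1$ hub corners corresponds to $j$ boundary vertices with total angle $\theta_F-j\pi$. So a face with $\theta_F=2\pi$ gives either a regular interior point or a point where the boundary is straight.

Mark the vertices of $S$ that belong to faces with $\theta_F\ge4\pi$. For these faces $\theta_F\le2(\theta_F-2\pi)$. If the component has no such face, mark one arbitrary vertex. By (6), the marked vertices have total angle at most $4\pi m'$. Over all components, the total is at most $4\pi m$.

Every component of $S$ has a marked vertex. This is clear if it is the only one in its component of the graph. Otherwise, one of its spokes is next to a spoke of another component of $S$ at some hub. The face between these spokes has $j\ge2$, and hence $\theta_F\ge4\pi$.

*Step 4: convex pieces.* We use the Delaunay decomposition (Bobenko and Springborn, 2007, Section 2). Take a closed connected piecewise flat surface with a nonempty finite set of marked points that includes all cone points. It has a canonical cell decomposition whose vertices are the marked points and whose open faces are intrinsically isometric to open convex polygons.

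Apply this to each component of the double of $S$ along its boundary. The total angle at marked points is at most $8\pi m$. Each face uses at least $\pi$, so there are at most $8m$ faces.

The mirror symmetry of the double preserves the decomposition. An open face that meets $\partial S$ is therefore mapped to itself by a reflection, and $\partial S$ cuts it into two convex halves. Any other face lies in $S$ or in its mirror image. Thus $S$ is dissected into at most $8m$ convex polygons. Since $S$ was glued by translations, this is the required reassembly. ∎

**Proof of Theorem 5:**

Let the cells have sides $s\ge w$, and let $U$ be the union of the good cells. We first bound $|\partial U|$.

Fix a bad cell. From each boundary point of a good cell that lies in this bad cell, draw the inward normal of length $w$. These segments stay in an $(s+2w)$ by $3w$ rectangle, of area at most $9sw$. Almost every point is covered by them at most four times. So the bad cell contains length at most $36s$ of the boundaries of good cells. By convexity, it contains length at most $4s$ of $\partial A$.

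The bad cells cover both $\partial U\setminus\partial A$ and $\partial A\setminus\partial U$. On the common part of the two boundaries, the orientations agree. Since $\Phi(\partial U)=0$, we get $\sigma\le40ls$. In particular $l\ge1$, and

$$\frac{|\partial U|}{s}\le36l+\frac Ps\le\frac{76\,lP}{\sigma}. \tag{7}$$

Put $q=\lceil1536\,lP^2/\sigma^2\rceil$. Circumscribe about $A$ a polygon $Q$ with at most $2q$ sides, using $q$ supporting lines with equally spaced normals and a supporting line at each of $q$ points equally spaced along $\partial A$.

Between consecutive points of contact, the two boundaries lie in a triangle with base $c_i\le P/q$ and height at most $(c_i/2)\tan(\pi/q)\le2c_i/q$. Since $\sum c_i\le P$, this and (4) give

$$\operatorname{area}(Q\setminus A)\le\frac{P^2}{q^2},\qquad|\Phi(\partial Q)-\Phi(\partial A)|\le\frac{8P}q\le\frac\sigma2 .$$

Apply Lemma 3 to slight dilations of $Q$, pass to the limit, and take the supremum over $\Phi$. By (7), the number $m$ is at most $3q$. Also $\operatorname{area}(A\setminus U)\le la$. Hence

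$$\frac{\sigma^2}4\le192\,q\left(la+\frac{P^2}{q^2}\right)\le192\,qla+\frac{\sigma^2}8 .$$

It follows that $\sigma^2\le1536\,qla\le1537^2\,l^2P^2a/\sigma^2$, which proves the first assertion. The second follows from $(n-l)a\le\operatorname{area}(A)$. ∎

## 6. Random Variate Generators

The abscissa of a uniform point under a density $f$ has density $f$, so these results carry over to non-uniform generation. For two simple densities on $[0,1]$, our theorems and the grid bound determine the order of the least possible number of bad cells:

| Density | Congruent rectangles | Congruent convex cells of any shape |
|---|---|---|
| $2(1-x)$ | $\sqrt n$ | bounded |
| $6x(1-x)$ | $\sqrt n$ | $n^{1/3}$ |

In both cases, isosceles triangles attain the last column. For the class of $2$-Lipschitz densities on $[0,1]$ with $f\ge1/4$, Theorems 3 and 4 show that the best worst-case expected number of iterations with $n$ congruent convex cells is $1+\Theta(1/n)$. The same holds for the monotone members of this class.

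Some questions remain. Theorems 1 and 3 use different directories, and we do not claim both rates at once. The regions in Theorem 4 depend on $n$ and are not convex, so we have not shown that $1+O(1/n)$ is optimal for convex sets alone. Finally, the symmetry assumption in Theorem 5 cannot simply be dropped, since a rectangle needs no bad cells. We have not determined the order for a disc with rectangular cells.
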